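# A NEARLY OPTIMAL LOWER BOUND ON THE LENGTH OF HOMOTOPY PATHS FOR EQUILIBRIUM PROBLEMS WITH ONE COMPLEMENTARITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Červinka's homotopy method for EPCCs with $n$ leaders, convex quadratic objectives and one scalar complementarity constraint traces a union of at most $2^n+2$ convex pieces. We show that no rule for moving through this set can lower the base 2. Given $n\ge 26$ and finitely many starts, or all starts with a prescribed margin, we construct an open set of problems with C-stationary points for which no path from these starts reaches such a point through fewer than $2^{n-9\sqrt n}$ pieces. Paths exist from the nonbiactive starts and do not exist from the biactive ones. For starts with a prescribed margin on one branch of the feasible set, the same bound holds on an open set of problems whose only C-stationary point is a local equilibrium.

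*Keywords:* equilibrium problems with complementarity constraints, homotopy, C-stationarity, lower bound

*Classification:* 90C31, 90C33, 90C60

## 1. INTRODUCTION

An equilibrium problem with complementarity constraints (EPCC) models several leaders who compete while anticipating the reaction of a common follower. In the smallest such model, leader $i=1,\dots,n$ chooses a scalar $x_i$ and solves

$$
\underset{x_i,\,y}{\text{minimize}}\ \ f_i(v)=\tfrac12 v^\top Q^iv+(c^i)^\top v
\quad\text{subject to}\quad 0\le w\perp y\ge0, \tag{1}
$$

where $v=(x,y)\in\mathbb R^{n+1}$ and $w=x_1+\dots+x_n+y$. We call the data $(Q^i,c^i)_{i=1}^n$ *admissible* if each $Q^i$ is symmetric and its block in the variables $(x_i,y)$ is positive definite.

Červinka [2] extended a homotopy method of Ralph and Stein [11] to a class of EPCCs containing (1). His method deforms the linear terms of the objectives and traces the resulting set $\Sigma$ of C-stationary points. He proved finite termination, noted that the method may miss existing stationary points, and reported rapidly growing running times for $n\le7$.

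The method enumerates the edges of every piece of $\Sigma$ that it enters. These pieces generically have dimension $n$ and branch in many ways, so one might hope that a better choice of directions would give a short path. We prove that a shortest path can need $2^{n-9\sqrt n}$ of the at most $2^n+2$ pieces. This happens on open sets of data, so no genericity assumption excludes it. It also happens simultaneously for all starts with a margin $\eta>0$ fixed before the data (Definition 3.1), where the biactive starts admit no path at all.

Exponentially long paths are known for complementary pivoting [9], for parametric quadratic programs [3] and for fixed point homotopies [4]. Black and Xue [1] give a bound for parametric linear programming that is uniform in the auxiliary objective. Those results concern curves, and in the optimization examples the number of constraints grows. Here there is one complementarity constraint, and the bound has to hold for every path in an $n$-dimensional set. This is closer to the exponential diameters of solution graphs of Boolean formulas [5]. A gate-by-gate simulation of a formula would lose a constant factor in the exponent. We avoid this loss by a counter in which all but $O(\sqrt n)$ leaders store one bit each. We know of no earlier superpolynomial lower bound for paths in $\Sigma$.

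The counter runs through the reflected Gray code [8]. Its registers were suggested by the reflection relations of Kaibel and Pashkovich [7]. Describing a nonconvex set by a cube of linear systems is an idea from interval analysis [10].

Section 2 shows that the multipliers of (1) can be prescribed almost freely. Section 3 describes $\Sigma$ and gives the upper bound. The counter is built in Section 4, and the lower bounds are proved in Section 5. Section 6 discusses their scope.

We use the maximum norm throughout. Unit vectors are denoted by $e_i$, and $x^{-i}$ is $x$ without its $i$th component.

## 2. PARAMETER-FREE PROBLEM

The multipliers of leader $i$ for $w\ge0$ and $y\ge0$ are determined by $v$:

$$
\lambda_i(v)=\frac{\partial f_i}{\partial x_i},\qquad
\mu_i(v)=\frac{\partial f_i}{\partial y}-\frac{\partial f_i}{\partial x_i}.
$$

We collect them in the affine *multiplier map* $\Lambda(v)=(\lambda(v),\mu(v))=Mv+g$.

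**Definition 2.1.** A feasible point is *biactive* if $w=y=0$. It is *C-stationary* if $w\lambda=0$, $y\mu=0$ and $\lambda_i\mu_i\ge0$ for all $i$. A C-stationary point is *strongly stationary* if it is nonbiactive or satisfies $\lambda,\mu\ge0$.

The method of [2] needs two assumptions. Assumption (A1) is linear independence of the active constraints of each leader, and it always holds for (1). Under (A1), the strongly stationary points are exactly the local equilibria, also called solutions [2, Theorem 2.3].

Assumption (A2) requires finitely many determinants, polynomial in the data, to be nonzero. It holds generically [2, Theorem 2.5]. A diagonal change of variables turns generic constraint coefficients into those of (1) and only rescales these determinants. Hence (A2) also holds on an open dense set of data of (1).

Put $N=n-2$ and

$$
u_1=x_{n-1}+w,\qquad u_2=x_n-y,\qquad U=\{v: u_1=u_2=0\}.
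$$

On $U$ we have $w=-x_{n-1}$ and $y=x_n$. Thus $x^{-i}$ is a coordinate system on $U$ for each $i\le N$. In particular, so is $(x_1,\dots,x_{N-1},w,y)$.

**Lemma 2.2.** Let $P_i,R_i$, $i\le N$, be affine functions on $U$, written as functions of $x^{-i}$. There are quadratic objectives $f_i$, convex in $(x_i,y)$, with

$$
(\lambda_i,\mu_i)=(P_i,R_i)\ \ (i\le N),\qquad
(\lambda_{n-1},\mu_{n-1})=(2u_1,-u_1),\qquad(\lambda_n,\mu_n)=(u_2,-2u_2).
$$

*Proof.* Take $f_i=wP_i(x^{-i})+yR_i(x^{-i})$ for $i\le N$, $f_{n-1}=\frac12u_1^2$ and $f_n=\frac12u_2^2$. □

## 3. A ONE-PARAMETRIC PROBLEM

As in [2, Section 4], a *start* is a feasible point $\bar v$ together with a multiplier vector $\bar m=(0,\bar\mu)$, $\bar\mu>0$, or $\bar m=(\bar\lambda,0)$, $\bar\lambda>0$. The first form is required if $\bar w>0$ and the second if $\bar y>0$.

**Definition 3.1.** Let $0<\eta\le1$. A nonbiactive start is an *$\eta$-start* if $\bar w+\bar y\ge\eta(1+\|\bar m\|)$. A biactive start is an *$\eta$-start* if each nonzero component of $\bar m$ is at least $\eta\|\bar m\|$.

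Any finite set of starts consists of $\eta$-starts for some $\eta$.

The homotopy changes the vectors $c^i$ linearly in $t$, so that $\bar v$ has multipliers $\bar m$ at $t=0$ and (1) is recovered at $t=1$. Its multiplier map is

$$
\Lambda_t(v)=Mv+tg+(1-t)(\bar m-M\bar v). \tag{2}
$$

Write $(\lambda,\mu)=\Lambda_t(v)$. The set $\Sigma$ of C-stationary pairs $(t,v)$, $t\in\mathbb R$, is the union of the convex polyhedral *pieces*

$$
\begin{aligned}
\Sigma^I&=\{y=0,\ w\ge0,\ \lambda=0\},\qquad \Sigma^L=\{w=0,\ y\ge0,\ \mu=0\},\\
\Sigma_\sigma&=\{w=y=0,\ \sigma_i\lambda_i\ge0,\ \sigma_i\mu_i\ge0\text{ for all }i\},\qquad\sigma\in\{\pm1\}^n.
\end{aligned}
$$

Let $B=\bigcup_\sigma\Sigma_\sigma$ be the biactive part. These definitions make sense for any affine map $\Lambda$. The pieces do not change if $(\Lambda,\bar m)$ is replaced by $(\Gamma\Lambda,\Gamma\bar m)$ with $\Gamma$ a positive diagonal matrix.

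**Definition 3.2.** A *homotopy path* is a continuous path in $\Sigma$ from $(0,\bar v)$ to a point with $t=1$. Its *length* is the least number of pieces that cover it.

Each step of the method of [2] follows a segment within one piece, beginning at a point already visited. The number of steps needed to find a C-stationary point is therefore at least the minimal length of a homotopy path.

The following upper bound is the analogue of Jansson's orthant search [6].

**Proposition 3.3.** If a homotopy path exists, then there is one consisting of at most $2^n+2$ segments. It can be found by solving $O(n2^n)$ linear programs.

*Proof.* Take a shortest chain of successively intersecting pieces and cross each piece by a segment. A point of $\Sigma_\sigma\cap\Sigma_{\sigma'}$ lies in every $\Sigma_\tau$ with $\tau_i\in\{\sigma_i,\sigma_i'\}$. So each $\Sigma_\sigma$ needs to be tested only against its $n$ neighbours, $\Sigma^I$, $\Sigma^L$ and $\{t=1\}$. □

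Put $\kappa(v)=-w-y$. A distant nonbiactive start acts as a small perturbation of $\Lambda$.

**Lemma 3.4.** For a nonbiactive start, let $V$ be the one of the hyperplanes $\{y=0\}$, $\{w=0\}$ that contains $\bar v$. Put

$$
\tilde\Lambda(v)=\Lambda(v)+\kappa(v)\,\frac{\bar m-g}{\bar w+\bar y}. \tag{3}
$$

The map $(t,v)\mapsto v'=v-(1-t)\bar v$ identifies $B$ with

$$
C(\tilde\Lambda,V)=\{v'\in V:\tilde\lambda_i(v')\tilde\mu_i(v')\ge0\text{ for all }i\}.
$$

Moreover, $\kappa(v')=(1-t)(\bar w+\bar y)$ and $\Lambda_t(v)=\tilde\Lambda(v')$.

*Proof.* The map is an affine bijection from $\mathbb R\times\{w=y=0\}$ onto $V$, and the formula for $\kappa(v')$ is immediate. By (2), $\Lambda_t(v)=\Lambda(v')+(1-t)(\bar m-g)$. □

## 4. TRIANGULAR SYSTEMS

A *triangular system* of size $N$ consists of affine functions $\alpha_i,\beta_i$ of $z_1,\dots,z_{i-1}$, for $i=1,\dots,N$. To each parameter $\theta\in[0,1]^N$ it assigns the point $z(\theta)$ given by

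$$
z_i=(1-\theta_i)\alpha_i+\theta_i\beta_i .
$$

We say that $z_i$ *runs from* $\alpha_i$ *to* $\beta_i$. The two *corners* are the parameters $\mathbf 0$ and $\mathbf 1$. In Section 5, the signs of $\beta_i-\alpha_i$ will determine the piece of $\Sigma$.

### 4.1. A counter

Fix $k\ge2$ and $q=2^k$. We use registers $b=0,\dots,k$ of sizes $k_0=2k$ and $k_1=\dots=k_k=k$. Register $b$ has variables $s_{b,1},\dots,s_{b,k_b+1}$. The first runs from $1$ to $-1$, and $s_{b,j+1}$ runs from $s_{b,j}$ to $-s_{b,j}$. With $\vartheta=1-2\theta$, this gives

$$
s_{b,j}=\vartheta_{b,1}\cdots\vartheta_{b,j}.
$$

The first $k_b$ variables are the *bits*, and the last is denoted by $o_b$. The *value* of the register is

$$
X_b=\sum_{j\le k_b}2^{j-2}(1-s_{b,j}).
$$

The register is *locked* if $o_b=1$. Its bits are then $\pm1$. Each value in $\{0,\dots,2^{k_b}-1\}$ comes from exactly one locked choice of the register's parameters.

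We add controls $\gamma_0,\dots,\gamma_k$ and a flag $\omega$, each running from 0 to 1. The resulting system has size $k^2+4k+3$, and we write $z^0(\theta)$ for its points. Put

$$
X=(X_1,\dots,X_k),\qquad \Delta=X_1+\dots+X_k-X_0 .
$$

Register 0 serves as a checksum.

The Gray order on $\{0,\dots,q-1\}^k$ lists vectors by increasing last digit. For a fixed last digit, the other digits are listed in their own Gray order if that digit is even, and in reverse order if it is odd. Since $q$ is even, the list begins at $X^{\rm first}=0$ and ends at $X^{\rm last}=(0,\dots,0,q-1)$. We call its other elements *intermediate*. By induction, the consecutive pairs are exactly the pairs $\{X-e_b,X\}$ with $X_b\ge1$ and

$$
X_b\equiv\pi\pmod 2,\qquad (X_1,\dots,X_{b-1})=(0,\dots,0,\pi(q-1)) \tag{4}
$$

for some $\pi\in\{0,1\}$. The second condition is void for $b=1$.

We treat two cases together. In **case (a)** put $X^\circ=X^{\rm first}$, and in **case (b)** put $X^\circ=X^{\rm last}$. The *modes* are the following $3k+4$ compact sets of points $z^0(\theta)$.

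- $H$: $\omega=0$, all registers are locked, and $\Delta=0$.
- $T_{b,\pi}$, for $1\le b\le k$ and $\pi\in\{0,1\}$: $\omega=0$, all registers are locked, $\Delta=1$, (4) holds, and $\gamma_c=0$ for $c\notin\{0,b\}$.
- $F_b$, for $0\le b\le k$: $\omega=0$, $\gamma=e_b$, and all registers other than $b$ are locked.
- $I$: all registers are locked, $X=X^\circ$, and $X_0=X_1^\circ+\dots+X_k^\circ$.
- $J$: $\omega=1$.

We cover the union $K$ of the modes by finitely many compact *cells*. The cell $K(X)$ consists of the points of $H$, $I$ and the sets $T_{b,\pi}$ that have value $X$, together with all of $J$ if $X=X^\circ$. An *F-cell* consists of the points of one $F_b$ with prescribed values of the registers other than $b$.

The affine function

$$
\psi_0=\omega+\sum_b\gamma_b+X_1+\dots+X_{k-1}+(q-1-X_k)-\tfrac12
$$

is at least $-\frac12$ at all points $z^0(\theta)$. It is at least $\frac12$ on every cell other than $K(X^{\rm last})$. Fix $\rho\in(0,\frac12)$ so small that disjoint cells have disjoint open $\rho$-neighbourhoods, and $\psi_0>\frac14$ on the $\rho$-neighbourhoods of the cells other than $K(X^{\rm last})$.

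**Lemma 4.1.** Suppose that a path stays within distance less than $\rho$ of $K$, begins within this distance of $K(X^{\rm first})$, and ends within this distance of $K(X^{\rm last})$. Then it meets the $\rho$-neighbourhood of every $K(X)$.

*Proof.* The cells $K(X)$ are pairwise disjoint, because $J$ meets no other mode than $I$. The F-cells are pairwise disjoint and miss $J$.

We claim that an F-cell meets at most two cells $K(X)$, and that two such cells have consecutive values. In a cell of $F_0$, the vector $X$ is prescribed. In a cell of $F_b$ with $b\ge1$, a common point with some $K(X)$ has $\Delta\in\{0,1\}$. This leaves at most two vectors, $X-e_b$ and $X$. If both occur, the point with value $X$ has $\Delta=1$ and lies in some $T_{c,\pi}$. Since $\gamma=e_b$, we have $c=b$. Thus (4) holds, which proves the claim.

Fix an intermediate $X^*$. Let $K^-$ be the union of the cells $K(X)$ with $X$ preceding $X^*$ and of the F-cells that meet them. Let $K^+$ be the union of all remaining cells except $K(X^*)$. By the claim, $K^-\cap K^+=\emptyset$, so their $\rho$-neighbourhoods are disjoint. The path meets both neighbourhoods and is connected. It must therefore meet the neighbourhood of $K(X^*)$. □

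A *route* is a polygonal path in the parameter cube, each segment of which is mapped by $z^0$ into one mode.

**Lemma 4.2.** In case (a), each corner is joined by a route to a parameter with $\psi_0=-\frac12$. In case (b), the two corners are joined by a route.

*Proof.* The point $z^0(\mathbf 0)$ lies in $H$ and has value $X^{\rm first}$. Let $X-e_b$ and $X$ be consecutive, and begin at a point of $H$ with value $X-e_b$. Make four moves.

1) Within $H$, move $\gamma$ to $e_b$.
2) Within $F_b$, move the parameters of register $b$ to those of the next larger value. The point now lies in $T_{b,\pi}$.
3) Within $T_{b,\pi}$, move $\gamma$ to $e_0$.
4) Within $F_0$, increase $X_0$ by one in the same way. This is possible because $k(q-1)<2^{2k}$.

We are back in $H$, with value $X$. The moves are reversible, so we can follow the whole Gray order. At its end, we move $\gamma$ to 0 within $H$, which gives $\psi_0=-\frac12$.

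Finally, a point of $H$ with value $X^\circ$ lies in $I$. From there we raise $\omega$ to 1 within $I$ and then move to the corner $\mathbf 1$ within $J$. □

### 4.2. Enforcing the modes by one linear inequality

We now cut out a neighbourhood of $K$ with only $O(k)$ further variables. The conditions on $\Delta$ will need no new variables at all.

**Theorem 4.3.** Let $N\ge k^2+7k+6$. In each of the cases (a) and (b) there are a triangular system of size $N$, linearly independent affine functions $\varphi,\psi$, and open sets $\Omega,O(X)\subset\mathbb R^N$ with the following properties.

i) If $\varphi(z(\theta))\ge0$, then $z(\theta)\in\Omega$. Every path in $\Omega$ from $O(X^{\rm first})$ to $O(X^{\rm last})$ meets all the sets $O(X)$.

ii) There is an index set $S$ such that, for intermediate $X$ and $i\in S$, the function $\beta_i-\alpha_i$ has constant sign and modulus greater than $\frac12$ on $O(X)$. These signs determine $X$.

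iii) The functions $\varphi$ and $\psi$ are positive at $z(\mathbf 0)\in O(X^{\rm first})$ and at $z(\mathbf 1)\in O(X^\circ)$.

iv) In case (a), each corner is joined to a parameter with $\psi<0$ by a path along which $\varphi>0$. There are also indices $i_0,i_1$ with $\beta_i-\alpha_i=-2$ for $i\in\{i_0,i_1\}$ such that $\psi(z(\theta))=0$ implies

$$
\varphi(z(\theta))>0,\qquad z(\theta)\in O(X^{\rm last}),\qquad\theta_{i_0}>0,\qquad\theta_{i_1}<1.
$$

v) In case (b), $\psi\equiv1$, and the corners are joined by a path along which $\varphi>0$.

*Proof.* **The checksum.** Number the bits $s_1,s_2,\dots$ in their order of appearance, and write $\Delta=a_0+\sum a_is_i$. For $c\in\{0,1\}$ and bits equal to $\pm1$,

$$
(\Delta-c)^2=\ell_c(s)+\sum_is_ir_i(s),\qquad r_i=2a_i\sum_{i'<i}a_{i'}s_{i'},
$$

where $\ell_c$ is affine.

Modify the counter so that the variable following the bit $s_i$ runs from $s_i-\varepsilon r_i$ to $-(s_i-\varepsilon r_i)$. The system remains triangular, and its points satisfy $z^\varepsilon(\theta)=z^0(\theta)+O(\varepsilon)$. All estimates here are for fixed $k$ and $\varepsilon\downarrow0$, uniformly in $\theta$. Unrolling the recursion gives

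$$
o_b^\varepsilon=o_b^0-\varepsilon\sum_{j\le k_b}\vartheta_{b,j+1}\cdots\vartheta_{b,k_b+1}\,r_{b,j}(s^0)+O(\varepsilon^2).
$$

If $o_b^0=1$, the product $\vartheta_{b,j+1}\cdots\vartheta_{b,k_b+1}$ equals $s^0_{b,j}$. Hence the affine function $E_c=\ell_c+\varepsilon^{-1}\sum_b(1-o_b)$ satisfies

$$
E_c(z^\varepsilon(\theta))=\varepsilon^{-1}\sum_b\bigl(1-o_b^0(\theta)\bigr)+G_c(\theta)+O(\varepsilon). \tag{5}
$$

Here $G_c$ is a polynomial independent of $\varepsilon$, and $G_c(\theta)=(\Delta(z^0(\theta))-c)^2$ whenever all registers of $z^0(\theta)$ are locked.

**One function for each mode.** Apart from the condition on $\Delta$ in $H$ and $T_{b,\pi}$, each mode $A$ is described by fixing certain coordinates at endpoints of their ranges $[-1,1]$ or $[0,1]$. Let $D_A^0$ be the sum of the corresponding affine functions, chosen among $1\pm s_{b,j}$, $\gamma_b$, $1-\gamma_b$, $\omega$ and $1-\omega$. These are nonnegative at all points $z^0(\theta)$. Put

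$$
D_H=D_H^0+E_0,\qquad D_{T_{b,\pi}}=D^0_{T_{b,\pi}}+E_1,\qquad D_A=D_A^0\ \text{ for the other modes}.
$$

If $z^0(\theta)\in A$, then $D_A(z^\varepsilon(\theta))=O(\varepsilon)$.

Conversely, suppose that $\varepsilon_j\to0$, $\theta^j\to\theta$ and $\limsup D_A(z^{\varepsilon_j}(\theta^j))\le0$. We claim that $z^0(\theta)\in A$ and that these values tend to 0. This is clear if $D_A=D_A^0$. Otherwise, (5) forces all registers of $z^0(\theta)$ to be locked. Dropping the nonnegative first term in (5) gives

$$
\liminf D_A(z^{\varepsilon_j}(\theta^j))\ge D_A^0(z^0(\theta))+\bigl(\Delta(z^0(\theta))-c\bigr)^2\ge0,
$$

and the claim follows.

By compactness, there is therefore a $\delta>0$ such that, for all small $\varepsilon$, the functions $\varphi_A=1-D_A/\delta$ satisfy

$$
\begin{aligned}
&\varphi_A(z^\varepsilon(\theta))\le1+o(1),\\
&\varphi_A(z^\varepsilon(\theta))=1+o(1)\quad\text{if }z^0(\theta)\in A,\\
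&\operatorname{dist}(z^\varepsilon(\theta),A)<\rho\quad\text{if }\varphi_A(z^\varepsilon(\theta))\ge0 .
\end{aligned} \tag{6}
$$

**Selecting a mode.** List the modes as $A_1=H,\dots,A_{3k+4}=J$, and put $\nu_1=\varphi_{A_1}$. For $a\ge2$, add a variable $\nu_a$ running from $\nu_{a-1}$ to $\varphi_{A_a}$. The size is now $k^2+7k+6$. Add unused variables running from 0 to 1 to reach size $N$.

Let $\varphi=\nu_{3k+4}$. Put $\psi=\psi_0+1-\varphi$ in case (a) and $\psi=1$ in case (b). In both cases $\varphi$ and $\psi$ are linearly independent. Let $\Omega$ and $O(X)$ consist of the points whose counter coordinates lie in the $\rho$-neighbourhood of $K$ and of $K(X)$, respectively.

**Verification for small $\varepsilon$.** At $z(\theta)$, the value of $\varphi$ is a convex combination of the values $\varphi_A$. So i) follows from (6) and Lemma 4.1.

For ii), let $S$ index the variables that follow the bits of registers $1,\dots,k$. For the variable following $s_i$, we have $\beta-\alpha=-2(s_i-\varepsilon r_i)$. On $O(X)$, the bit $s_i$ is within $\rho<\frac12$ of its value $\pm1$ in $X$, and $r_i$ is bounded.

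The corner $\mathbf 0$ selects $H$, and the corner $\mathbf 1$ selects $J$. Since $z^0(\mathbf 0)\in H$ and $z^0(\mathbf 1)\in J$, we have $\varphi=1+o(1)$ at both. Also $\psi_0\ge\frac12-o(1)$ at both. This gives iii).

Next we lift the routes of Lemma 4.2. On a segment in $A_a$, set the parameter of $\nu_a$ to 1 and the other selector parameters to 0. For $a=1$, set them all to 0. To pass from $A_a$ to $A_{a'}$ with $a<a'$ at a common point, first raise the parameter of $\nu_{a'}$ and then lower that of $\nu_a$. Reverse these moves for the opposite passage. The unused parameters never affect $\varphi$, and neither do the earlier selector parameters while $J$ is selected. Thus the lifts can be joined to the required corners. By (6), $\varphi=1+o(1)$ along them. This gives the paths in iv) and v).

Finally, suppose that $\psi(z(\theta))=0$ in case (a). Then

$$
\varphi=\psi_0+1\ge\tfrac12-o(1)>0,\qquad \psi_0=\varphi-1\le o(1).
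$$

So $z(\theta)\in\Omega$ and $\psi_0<\frac14$, which gives $z(\theta)\in O(X^{\rm last})$. In this set $s_{k,1}<-\frac12$ and $s_{1,1}>\frac12$. Take $i_0$ and $i_1$ to be the indices of these two variables, in this order. □

## 5. LOWER BOUNDS FOR THE HOMOTOPY METHOD

**Theorem 5.1.** Let $n\ge26$ and $0<\eta\le1$. There is a nonempty open set of admissible data, satisfying (A1) and (A2), for which the following hold.

i) Every nonbiactive $\eta$-start has a homotopy path with $0\le t\le1$.

ii) Every homotopy path from a nonbiactive $\eta$-start has length at least $2^{n-9\sqrt n}$.

iii) No biactive $\eta$-start has a homotopy path.

**Theorem 5.2.** Let $n\ge26$ and $0<\eta\le1$. There is a nonempty open set of admissible data, satisfying (A1) and (A2), for which (1) has exactly one C-stationary point, and this point is a solution. Every $\eta$-start with $\bar w>0$ has a homotopy path with $0\le t\le1$, and all its homotopy paths have length at least $2^{n-9\sqrt n}$.

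We prove the theorems together, using case (a) for the first and case (b) for the second.

Let $k$ be the largest integer with $k^2+7k+8\le n$. Then $k\ge2$, $n\le k^2+9k+15$ and $\sqrt n\ge k+2$. Therefore

$$
2^{k^2}-2\ge2^{k^2-1}\ge2^{n-9\sqrt n}. \tag{7}
$$

### 5.1. A model multiplier map

Apply Theorem 4.3 with $N=n-2$. Introduce a coordinate $z_0$, so that affine functions of $z$ become linear forms on $\mathbb R^{N+1}$, and identify $\mathbb R^N$ with $\{z_0=1\}$. Complete $\varphi,\psi$ to a basis of linear forms by $\xi_1,\dots,\xi_{N-1}$. Define a linear map $Z(v,h)$ into $\mathbb R^{N+1}$ by

$$
\varphi(Z)=h,\qquad\psi(Z)=-w\mp y,\qquad\xi_j(Z)=x_j . \tag{8}
$$

The upper sign applies in case (a) and the lower sign in case (b). For $V=\{y=0\}$ and for $V=\{w=0\}$, the map $Z$ is an isomorphism from $(U\cap V)\times\mathbb R$ onto $\mathbb R^{N+1}$.

Let $\Lambda^*$ be the multiplier map of Lemma 2.2 for

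$$
P_i=(z_i-\alpha_i)(Z(v,1)),\qquad R_i=(\beta_i-z_i)(Z(v,1)),\qquad v\in U .
$$

For an affine map $\tilde\Lambda(v)=\tilde Mv+\tilde g$, write $\tilde\Lambda(v,h)=\tilde Mv+h\tilde g$. For $\theta\in[0,1]^n$, consider the homogeneous equations

$$
v\in V,\qquad(1-\theta_i)\tilde\lambda_i(v,h)=\theta_i\tilde\mu_i(v,h),\quad i=1,\dots,n. \tag{9}
$$

If $\tilde\Lambda=\Lambda^*$, the last two equations say that $u_1=u_2=0$. The others then say that $z_i=(1-\theta_i)\alpha_i+\theta_i\beta_i$. So the square system formed by (9) and $z_0(Z(v,h))=1$ is nonsingular. Its solution has $Z=z(\theta)$, where $z$ ignores the last two parameters.

By compactness, the system remains nonsingular for all $\theta$, both $V$, and all $\tilde\Lambda$ in an open neighbourhood $\mathcal N$ of $\Lambda^*$. Denote its solution by $(\tilde v(\theta),\tilde h(\theta))$. Put

$$
\tilde z(\theta)=Z(\tilde v(\theta),\tilde h(\theta)),\qquad v[\theta]=\tilde v(\theta)/\tilde h(\theta)\quad\text{if }\tilde h(\theta)\ne0.
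$$

As $\tilde\Lambda\to\Lambda^*$, we have $\tilde z\to z$ uniformly. Every assertion about $z(\theta)$ in Theorem 4.3 is an open condition on a compact set of parameters, or says that a closed condition implies an open one. After shrinking $\mathcal N$, these assertions therefore hold for $\tilde z$. We may also assume that

$$
\bigl|(\tilde\lambda_i+\tilde\mu_i)(\tilde v,\tilde h)-(\beta_i-\alpha_i)(\tilde z)\bigr|<\tfrac12,\qquad i\le N, \tag{10}
$$

and that $\psi(\tilde z)/\varphi(\tilde z)$ is bounded by a constant $\kappa_0$ along the paths in iv) and v).

Two real numbers satisfy $\lambda\mu\ge0$ exactly when $(1-\theta)\lambda=\theta\mu$ for some $\theta\in[0,1]$. The solutions of (9) form the line spanned by $(\tilde v(\theta),\tilde h(\theta))$. Consequently,

$$
C(\tilde\Lambda,V)=\{v[\theta]:\tilde h(\theta)\ne0\},\qquad
\tilde h=\varphi(\tilde z),\qquad(-w\mp y)(v[\theta])=\frac{\psi(\tilde z(\theta))}{\varphi(\tilde z(\theta))}. \tag{11}
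$$

The map $\Phi(v)=Z(v,1)/z_0(Z(v,1))$ is continuous on $C(\tilde\Lambda,V)$ and sends $v[\theta]$ to $\tilde z(\theta)$. Also, $v[\mathbf 0]$ is the only point of $V$ with $\tilde\lambda=0$, and $v[\mathbf 1]$ is the only one with $\tilde\mu=0$.

In the next three subsections, $\Lambda$ is any map in $\mathcal N$.

### 5.2. Nonbiactive pieces

Apply (11) with $\tilde\Lambda=\Lambda$. The square system $y=0$, $\lambda(v)=0$ has a unique solution, and $w<0$ there by Theorem 4.3 iii). The same system for $\Lambda_t$ thus has a unique solution that is affine in $t$. Hence $\Sigma^I$ is empty or is a half-line that misses $t=1$ and meets $B$ only at its endpoint.

In case (a), the same holds for $\Sigma^L$.

In case (b), the unique solution of $w=0$, $\mu(v)=0$ has $y>0$, so it is strongly stationary. A biactive C-stationary point at $t=1$ would give $\psi(\tilde z)=0$ in (11), whereas $\psi\equiv1$. There is thus exactly one C-stationary point at $t=1$.

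### 5.3. Nonbiactive starts

Take a nonbiactive start, with $\bar w>0$ in case (b). Assume that

$$
\text{the map (3) lies in }\mathcal N\quad\text{and}\quad\bar w+\bar y\ge\kappa_0. \tag{12}
$$

Identify $B$ with $C(\tilde\Lambda,V)$ by Lemma 3.4. In both cases, (11) gives $\kappa=\psi(\tilde z)/\varphi(\tilde z)$.

The half-line containing the start ends at $v[\mathbf 0]$ if $\bar w>0$, and at $v[\mathbf 1]$ if $\bar y>0$. In case (b), the point $v[\mathbf 1]$ belongs to $\Sigma^L$. So $\Sigma^L$ is then the half-line from this point through the solution at $t=1$.

*Existence of a path.* In case (a), follow $v[\theta]$ along the path of Theorem 4.3 iv) up to the first zero of $\psi$. In case (b), follow it along the path of v). In both cases $0\le\kappa\le\kappa_0$, so $0\le t\le1$. Adding segments of the half-lines gives a homotopy path.

*The lower bound.* Take any homotopy path, and collapse each half-line to its endpoint. This gives a path in $B$. Its image is contained in that of the original path, since a half-line can be entered or left only through its endpoint.

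Apply $\Phi$ to the new path. Along the resulting path, $\varphi$ is positive at the beginning and never vanishes, so the path stays in $\Omega$. It begins in $O(X^{\rm first})$. It ends in $O(X^{\rm last})$, by iv) in case (a) and by iii) in case (b). By i), it meets $O(X)$ for each of the $2^{k^2}-2$ intermediate vectors $X$.

For each such $X$, choose a corresponding point of the homotopy path. There $\tilde h>0$. By (10) and ii), the numbers $\lambda_i+\mu_i$, $i\in S$, are nonzero, and their signs determine $X$. Thus no $\Sigma_\sigma$ contains two of the chosen points. Neither does a half-line, which has only one biactive point. By (7), the length is at least $2^{n-9\sqrt n}$.

### 5.4. Biactive starts

This subsection concerns case (a).

**Lemma 5.3.** After shrinking $\mathcal N$, there is a $\zeta>0$ with the following property. Let $\Lambda\in\mathcal N$ and $\|\hat m-(0,e_{i_0})\|<\zeta$. Then there is no $(v,h)$ with $w=y=0$ for which $(\lambda,\mu)=\Lambda(v,h)+\hat m$ satisfies

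$$
\lambda_i\mu_i\ge0\ \text{ for all }i,\qquad\lambda_{i_0}=\mu_{i_0}=0 .
$$

The same holds with $(e_{i_1},0)$ and $i_1$ in place of $(0,e_{i_0})$ and $i_0$.

*Proof.* Otherwise there are counterexamples $(v^j,h^j)$ with $\Lambda^j\to\Lambda^*$ and $\hat m^j\to(0,e_{i_0})$. Normalize $(v^j,h^j,1)$ and pass to a limit $(v,h,a)\ne0$.

The pair of $\Lambda^*(v,h)$ with index $i_0$ is $(0,-a)$. In particular, $(v,h)\neq0$. All other pairs have nonnegative product. So $(v,h)$ is a nonzero solution of (9) for $\Lambda^*$ and some $\theta$ with $\theta_{i_0}=0$. Since $w=y=0$, (8) gives $\psi(z(\theta))=0$. This contradicts Theorem 4.3 iv).

For the second assertion, the same argument leads to $\theta_{i_1}=1$. □

Take a biactive start with $\bar m=(0,\bar\mu)$, and suppose that $\bar m/\|\bar m\|$ is within $\zeta$ of $(0,e_{i_0})$. Assume that it has a homotopy path. Collapse the half-lines as before, and stop the path when it first reaches $t=1$.

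At the start, $\lambda_{i_0}+\mu_{i_0}>0$. The final point lies in $C(\Lambda,V)$ and has $w=y=0$. By (11) and Theorem 4.3 iv), it has $\tilde h>0$. Since $\beta_{i_0}-\alpha_{i_0}=-2$, (10) gives $\lambda_{i_0}+\mu_{i_0}<0$ there.

The sum therefore vanishes at some point of the path with $t<1$. At that point, C-stationarity forces $\lambda_{i_0}=\mu_{i_0}=0$. By (2),

$$
\Lambda_t(v)=\Lambda\bigl(v-(1-t)\bar v,\ t\bigr)+(1-t)\bar m .
$$

Dividing by $(1-t)\|\bar m\|$ contradicts Lemma 5.3. So there is no homotopy path. Starts with $\bar m=(\bar\lambda,0)$ and $\bar m/\|\bar m\|$ within $\zeta$ of $(e_{i_1},0)$ are treated in the same way.

### 5.5. Choice of the data

In case (a), let $\Gamma$ be the diagonal matrix that multiplies $\mu_{i_0}$ and $\lambda_{i_1}$ by a large factor and fixes the other components. Choose the factor so that, for every biactive $\eta$-start, $\Gamma\bar m/\|\Gamma\bar m\|$ is within $\zeta$ of $(0,e_{i_0})$ or $(e_{i_1},0)$, according to the form of $\bar m$. In case (b), let $\Gamma$ be the identity.

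By Lemma 2.2, $\Gamma^{-1}\Lambda^*$ is the multiplier map of objectives that are convex in the leaders' own variables. Add a small positive multiple of $v^\top v$ to each objective. The resulting data are admissible and satisfy $\Gamma\Lambda\in\mathcal N$. Let $\mathcal D$ be a bounded open neighbourhood of these data, on whose closure both properties persist.

The pieces for $(\Lambda,\bar m)$ and $(\Gamma\Lambda,\Gamma\bar m)$ coincide, so we may apply Subsections 5.2–5.4 to the latter pair. There is an $R$ such that (12) holds for this pair, throughout $\mathcal D$, whenever $\bar w+\bar y\ge R(1+\|\bar m\|)$. Indeed, the vector $\Gamma(\bar m-g)/(\bar w+\bar y)$ is then $O(1/R)$.

Now put $r=R/\eta$ and replace each $f_i(v)$ by $f_i(rv)/r$. The new multiplier map is $\Lambda(rv)$. The feasible set is a cone, so $(t,v)\mapsto(t,rv)$ carries the new pieces for the start $(\bar v,\bar m)$ onto the old pieces for $(r\bar v,\bar m)$. All the $\eta$-starts in the two theorems are therefore covered.

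The rescaled set $\mathcal D$ is open. Intersecting it with the open dense set on which (A2) holds completes the proof of Theorems 5.1 and 5.2. □

## 6. CONCLUDING REMARKS

Among problems and starts that admit a homotopy path, the worst-case length of a shortest one lies between $2^{n-9\sqrt n}$ and $2^n+2$. Its exponential growth rate is therefore exactly 2. Steps that cross several pieces at once do not change this rate. Each $\lambda_i+\mu_i$ is affine along a segment, so a segment contains at most $n+1$ of the points chosen in Subsection 5.3.

A start and a solution with the same active constraints lie in a common piece and are joined by a segment. For this reason, the problems of Theorem 5.1 necessarily have C-stationary points but no solution, and Theorem 5.2 cannot be extended to starts with $\bar y>0$. Solutions, when they exist, can also be found directly by three linear programs, one for each of $\Sigma^I$, $\Sigma^L$ and $\Sigma_{(1,\dots,1)}$ at $t=1$.

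Our bounds apply to methods that trace $\Sigma$ from starts whose margin is fixed before the objectives. They do not apply to methods that leave $\Sigma$. We have not estimated the size of the open sets of data, so the bounds make no prediction for random test problems. We do not know whether the loss of order $\sqrt n$ in the exponent is necessary.

## REFERENCES

[1] A. E. Black and L. Xue: Any proof of polynomial Hirsch must be completely incoherent. Preprint, arXiv:2607.11628 (2026).

[2] M. Červinka: On computation of C-stationary points for equilibrium problems with linear complementarity constraints via homotopy method. Kybernetika *46* (2010), 730–753.

[3] B. Gärtner, M. Jaggi, and C. Maria: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. *3* (2012), 168–195.

[4] P. W. Goldberg, C. H. Papadimitriou, and R. Savani: The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Trans. Econ. Comput. *1* (2013); arXiv:1006.5352.

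[5] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou: The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J. Comput. *38* (2009), 2330–2355.

[6] C. Jansson: Calculation of exact bounds for the solution set of linear interval systems. Linear Algebra Appl. *251* (1997), 321–340.

[7] V. Kaibel and K. Pashkovich: Constructing extended formulations from reflection relations. In: Proc. IPCO 2011, Lecture Notes in Comput. Sci. 6655, Springer 2011, pp. 287–300.

[8] D. E. Knuth: The Art of Computer Programming, Vol. 4A, Section 7.2.1.1. Addison-Wesley 2011.

[9] K. G. Murty: Computational complexity of complementary pivot methods. Math. Programming Stud. *7* (1978), 61–73.

[10] W. Oettli and W. Prager: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. *6* (1964), 405–409.

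[11] D. Ralph and O. Stein: The C-index: a new stability concept for quadratic programs with complementarity constraints. Math. Oper. Res. *36* (2011), 504–526.
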